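# The Canadian Traveler Problem Is Hard to Approximate Within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canadian Traveler Problem (CTP) asks for a policy of least expected cost for crossing an undirected graph whose edges are blocked independently, with known probabilities. Solving it exactly is PSPACE-complete, and a simple policy has approximation ratio $O(N)$ on $N$ vertices. We prove that for some constant $\delta>0$, approximating the optimal cost within $N^\delta$ is PSPACE-hard. This holds for one agent making one trip, with no remote sensing, even with unit weights, maximum degree 3, and blocking probabilities 0 or 1/2. The proof forces a single agent into a repeated task, and then amplifies the resulting gap at a constant-factor increase in size per step. The construction also gives polynomial hardness for repeated-task CTP with $\lceil N^a\rceil$ agents, for each rational $0\le a<1$, and graphs on which two interleaved agents together pay polynomially less than one agent alone.

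## Introduction

In the Canadian Traveler Problem (Papadimitriou and Yannakakis 1991; Nikolova and Karger 2008), an agent has a map, but some of the roads on it may be closed. It knows the probability of each closure, and learns the truth about a road on reaching one of its ends. The aim is to reach a target at the least expected cost.

Papadimitriou and Yannakakis showed that this problem is #P-hard, and Fried et al. (2013) showed that it is PSPACE-complete. The latter reduction separates two nearly equal costs, and its authors asked whether efficient approximation is possible. The best general guarantee they report is linear in the size of the graph. We know of no published result that excludes even a constant ratio. Practical planners based on sampling do well in experiments (Eyerich, Keller, and Helmert 2010), which makes a good guarantee seem plausible. In this paper we show that no efficient planner has a subpolynomial ratio, unless PSPACE = BPP.

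The proof grows out of two multi-agent variants introduced by Bnaya et al. (2011). In their *repeated-task* variant, a shortcut found once is used many times. In their *interleaved* variant, agents in different places react to each other's observations. We design a task that is easy for two interleaved agents, and that a single agent can perform only by commuting many times between two regions. A shortcut between the regions can be found cheaply exactly when a given quantified Boolean formula is true.

The main difficulty is that success in this task improves the cost of reaching the target by only a constant factor. Substituting a hard instance into its own edges multiplies gaps, as for the longest path problem (Karger, Motwani, and Ramkumar 1997). However, it also multiplies sizes, so a polynomial reduction can do this only a constant number of times. We give a recursion in which each step multiplies both the gap and the size bound by constants. It can therefore run for logarithmically many steps.

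## Variants of the Canadian Traveler Problem

An instance is an undirected graph with $N$ vertices, non-negative edge weights, a source $s$, a target $t$, and a blocking probability for each edge. Edges are blocked independently, before travel begins. The agent observes the edges incident to each vertex it visits, and pays the weight of an edge whenever it crosses it. We call an edge *sure* if its blocking probability is 0, and *fair* if it is 1/2. We assume a sure path from $s$ to $t$. Write $\mathrm{OPT}$ for the least expected cost of a single agent.

### Multi-agent CTP

In the variants of Bnaya et al. (2011), $n$ agents travel from $s$ to $t$, share all observations, and minimize their expected total cost. In CTP-REP($n$), each agent starts only after the previous one has arrived. In CTP-MULTI($n$), their moves may be interleaved, and waiting is free.

### Complexity of Approximation

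We first recall the known upper bound (Westphal 2008; Fried et al. 2013), stated for $n$ agents. The first agent tries a shortest path among those not known to be blocked, and returns to $s$ whenever an attempt fails. The others follow its final path. Let $d$ be the true distance from $s$ to $t$. Each failed attempt costs at most $2d$ and visits a new vertex. The total cost is thus at most $(2N+n)d$, for a ratio of $1+2N/n$.

The following theorems hold for an absolute constant $\delta>0$.

**Theorem 1** *Approximating $\mathrm{OPT}$ within a factor $N^\delta$ is PSPACE-hard under deterministic polynomial-time reductions. This holds even for graphs of maximum degree 3 in which every edge has weight 1 and is sure or fair. Unless PSPACE = BPP, no randomized planner that uses polynomial time per move has expected cost at most $N^\delta\,\mathrm{OPT}$ on all such graphs.*

**Theorem 2** *For every rational $0\le a<1$, it is PSPACE-hard to approximate the optimal cost of CTP-REP($n$) within $(N/n)^\delta$ on weighted graphs with $n=\lceil N^a\rceil$.*

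**Theorem 3** *For infinitely many $N$ there is a weighted graph on which the optimal total cost of CTP-MULTI(2) is at most $N^{-\delta}\,\mathrm{OPT}$, and hence at most $N^{-\delta}$ times that of CTP-REP(2).*

### One-way networks

Most of the work is done in an auxiliary model, which is later simulated by ordinary CTP.

**Definition 1** *A* network *is a directed multigraph with an entry vertex. Each arc has a non-negative length and is independently* open *with a given probability. The agent starts at the entry, and observes the arcs leaving each vertex it visits. It may cross an open arc forward. The arc is then* used*, and may afterwards be crossed in either direction. Every crossing costs the length of the arc. A* strategy *may be randomized and may stop at any time.*

Arcs are open with probability 1 unless stated otherwise. We often give a set of vertices *return arcs*, of length 0, to a common vertex. In our upper bounds, the agent crosses a return arc and comes back as soon as it first reaches its tail. It can then move among the visited vertices of the set for free.

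**Definition 2** *A* gadget *is a network with an exit vertex that no arc leaves. It is* passed *when one of its arcs into the exit is crossed.*

- *It is* easy *if some strategy always ends at the entry or the exit, passes with a probability $\pi\ge1/17$, and has expected cost at most $\pi$.*
- *It is $L$-*hard *if every strategy has expected cost at least $L$ times its probability of passing.*

*An $r$-*bundle *consists of $r$ independent copies of a gadget, with a common entry and a common exit.*

To use a network *at scale* $\varepsilon$ means to multiply its lengths by $\varepsilon$.

**Lemma 1** *(a) An $r$-bundle of an easy gadget has a strategy of expected cost at most 1 that fails with probability at most $e^{-r/17}$, and ends at the entry if it fails.*

*(b) Suppose an $L$-hard gadget at scale $\varepsilon$ meets the rest of a network only at its entry and exit, and the agent starts outside its interior. Then the expected cost paid on its arcs is at least $\varepsilon L$ times the probability that it is passed.*

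**Proof:** For (a), try the copies in turn. The expected cost is at most $\sum_{i\ge0}(1-\pi)^i\pi=1$, and all copies fail with probability $(1-\pi)^r$.

For (b), until the gadget is passed, its interior can be entered and left only through its entry. The moves made in it up to that time form a strategy for the gadget alone, which simulates the rest of the network with its own random bits. □

## Theoretical Results on One-Way Networks

Fix a quantified Boolean formula $\Phi$ of length $m$. By padding, we assume that $m$ exceeds a sufficiently large constant. We construct a *bridge*, then a *matcher* containing the bridge, and finally a sequence of gadgets containing the matcher.

### A bridge that depends on the formula

We use the interactive proof for PSPACE (Shamir 1992) in the form given by Shen (1992). Over a prime field $\mathbb F_p$ with $p<2^m$, it has polynomially many rounds. In each round the prover sends a univariate polynomial $g$ of degree at most $m$, and receives a challenge $r\in\mathbb F_p$. A deterministic polynomial-time test is applied to the whole transcript. Each round has an *honest* polynomial $g^*$ of degree at most $m$, determined by $\Phi$ and the earlier challenges. The protocol has two properties.

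- If $\Phi$ is true, the honest polynomials pass the test for every sequence of challenges.
- If $\Phi$ is false, every transcript that passes has a round with $g\ne g^*$ and $g(r)=g^*(r)$.

We put this protocol in a uniform shape. The prover sends one bit $a_i$ per *step*, and receives a value $y_i\in\mathbb F_p$. The value following the last bit of a polynomial is its challenge, and other values are ignored. In additional steps at the end, the prover sends the gate values of a circuit for the test.

The test thus becomes a 3-CNF formula $\Psi$ in the bits of a sequence $(a_1,y_1,\dots,a_T,y_T)$. Let $M$ be its number of clauses. If $\Phi$ is true, the prover can satisfy $\Psi$ whatever values it receives. If $\Phi$ is false, there are sets
$$\mathrm{Bad}(a_1,y_1,\dots,y_{i-1},a_i)\subseteq\mathbb F_p,$$
each of size at most $m$, such that every satisfying sequence has some $y_i$ in the set belonging to its prefix. These are the root sets of the nonzero differences $g-g^*$, and are empty at all other steps.

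Both $T$ and $M$ are bounded by polynomials in $m$ that do not depend on $p$. We may therefore fix an integer $D=m^{O(1)}$ with $D\ge4T+2MT+8$ before choosing $p$. Set
$$\Gamma=2^{22}m,\qquad Q=D\Gamma .$$
Choose a prime $p$ between $10^6Q^2m^2$ and twice that number, and a power of two $\sigma\in[m/p,\,2m/p]$.

A *box* is a triple $(i,y',a)$ with $1\le i\le T$, $y'\in\mathbb F_p$ and $a\in\{0,1\}$. Its *keys* are the tuples $(i,y',a,y)$, where $y\in\mathbb F_p$ is the *value* of the key. Let $f_{j,i}(a,y)$ count the literals of clause $j$ that concern step $i$ and are true when $(a_i,y_i)=(a,y)$.

Define an undirected multigraph $H$ whose edges are labeled by keys. For every $r\in\mathbb F_p$ and every clause $j$, it has a separate *block* $H_{r,j}$ with vertices
$$(i,y,c)\in\{0,\dots,T\}\times\mathbb F_p\times\mathbb Z_4 .$$
For every key $(i,y',a,y)$ and every $c$, the block has an edge with that label joining
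$$(i-1,\,y',\,c)\quad\text{and}\quad(i,\,y,\,c+f_{j,i}(a,y)).$$
The block *starts* at $(0,0,0)$. Its three vertices $(T,r,c)$ with $c\ne0$ are merged to form its *end*. For each $r$, join $H_{r,1},\dots,H_{r,M}$ in series, identifying each end with the next start. Join these $p$ chains in parallel between two *hubs* $u_A$ and $u_B$.

**Definition 3** *The* bridge *is a network consisting of an entry $o$, the boxes, the keys, the vertices of $H$, and one* door *vertex for each edge of $H$. Its arcs are:*

- *from $o$ to each box, of length 1;*
- *from each box to each of its keys, of length 0, open with probability $\sigma$;*
- *from each key to the door of each edge that it labels, of length 1;*
- *from each door to both ends of its edge, of length 0.*

*A key is* found *when its box has been visited and the arc to it is open. The hubs are* linked *when used arcs of length 0 in the bridge connect them.*

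The boxes act as a small random oracle. The next proof adapts the usual analysis of the Fiat–Shamir transformation (Fiat and Shamir 1986; Ben-Sasson, Chiesa, and Spooner 2016). The counter $c$ makes each block reversible, as in permutation branching programs (Barrington 1989).

**Lemma 2** *If $\Phi$ is true, a strategy of cost at most $D-8$ ends at $o$ and links the hubs with probability at least $1-Te^{-m}$. If $\Phi$ is false and at most $Q$ boxes are visited, chosen adaptively in any way, the hubs become linked with probability at most $10^{-5}$.*

**Proof:** Let $\Phi$ be true, and put $y_0=0$. At step $i$, visit box $(i,y_{i-1},a_i)$, where $a_i$ is the prover's bit. Let $y_i$ be the value of any key found there. A box yields no key with probability at most $e^{-m}$, in which case the agent returns to $o$ and stops. These visits cost at most $2T$.

The resulting sequence satisfies $\Psi$, so each clause has one, two or three true literals. Its keys therefore label a path through all the blocks $H_{y_T,j}$. Revisiting the keys and using the $MT$ doors of this path costs $2T+2MT$.

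Now let $\Phi$ be false. Consider three events that may occur on the first visit to a box $(i,y',a)$. In each, a key of value $y$ is found such that:

1. a key of value $y$ was found in an earlier box;
2. a box $(i+1,y,\cdot)$ was visited earlier;
3. the keys found earlier form a unique chain of steps $1,\dots,i-1$ from $y_0=0$ to $y'$, and $y$ lies in the Bad set of this chain followed by $a$.

The sets of values found in successive boxes are independent, and contain each value with probability $\sigma$. Hence the probability that any of these events ever occurs is at most
$$Q^2p\sigma^2+Q^2\sigma+Qm\sigma\le 8Q^2m^2/p<10^{-5}.$$

Suppose none occurs. Regard each found key $(i,y',a,y)$ as an edge between $(i-1,y')$ and $(i,y)$. Since event 1 does not occur, each vertex has at most one edge to the preceding layer, so these edges form a forest.

A door is first reached from its key. If the hubs are linked, found keys therefore label a path through $H_{r,1},\dots,H_{r,M}$ for some $r$. Its part in block $j$ projects to a walk in the forest from $(0,0)$ to $(T,r)$. The unique simple path between these vertices ascends one layer at a time. It defines a sequence $(a_1,y_1,\dots,a_T,y_T)$ that is the same for all $j$.

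Opposite crossings of a forest edge change the counter by opposite amounts. The counter at the end of block $j$ is thus $\sum_i f_{j,i}(a_i,y_i)$ modulo 4, and it is nonzero. So the sequence satisfies $\Psi$. Since event 2 does not occur, its boxes were visited in order. Since event 3 does not occur, none of its values is Bad. This is a contradiction. □

### Forcing a repeated task

For $k\ge0$ define
$$\alpha_k=2^{22\cdot2^k},\qquad q_k=\alpha_k^8,\qquad\theta_k=\alpha_k^{-3},\qquad Y_k=\mathbb F_{q_k}^2 .$$
The sets $Y_k$ are regarded as disjoint. Let $K$ be least with $\alpha_K\ge Q^2$. Then $\alpha_K<Q^4$, so $|Y_K|$ is polynomial in $m$. Associate with each $y=(b,c)\in Y_K$ the line $\{(z,bz+c):z\in\mathbb F_{q_K}\}$. Distinct lines share at most one point.

**Definition 4** *The* matcher *extends the bridge by two sides, $A$ and $B$. Side $A$ has* ladder *vertices $A^i_y$, for $0\le i\le Q$ and $y\in Y_K$, and* outputs *$A_y$. Its arcs are:*

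- *from $o$ to $A^0_{(0,0)}$, and from each $A^Q_y$ to $A_y$, of length 1;*
- *from $A^i_y$ to $A^{i+1}_{y'}$, for $i<Q$ and each $y'$ on the line of $y$, of length $1/Q$, open with probability $\theta_K$;*
- *return arcs from the ladder vertices to $u_A$, and from the outputs to $o$.*

*Side $B$ is an independent copy, with hub $u_B$. Finally, all lengths, including those in the bridge, are divided by $D$.*

We say that $y$ is *matched* when both $A_y$ and $B_y$ have been visited. Reaching a single output is cheap. Reaching a matched pair requires many alternations between the sides, much as in pointer chasing (Papadimitriou and Sipser 1984).

**Lemma 3** *If $\Phi$ is true, a strategy of cost at most 1 ends at $o$ and matches some $y\in Y_K$ with probability at least $0.999$. If $\Phi$ is false, any strategy matches some $y$ within cost $\Gamma$ with probability at most $10^{-4}$.*

**Proof:** We use the lengths before division by $D$.

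Let $\Phi$ be true. Link the hubs, and then visit both initial ladder vertices at cost 3. Movement between visited ladder vertices is now free. Having visited $A^i_y$ and $B^i_y$, choose a point $y'$ to which both have an open arc, and cross both arcs. No such point exists with probability
$$(1-\theta_K^2)^{q_K}\le e^{-\alpha_K^2}.$$
Climbing both ladders costs 2, and visiting the two outputs costs 3. On failure, return to $o$ instead. The cost is at most $D$, and the failure probability is at most $Te^{-m}+Qe^{-\alpha_K^2}<0.001$.

Let $\Phi$ be false, and stop the strategy before its cost exceeds $D\Gamma=Q$. It visits at most $Q$ boxes and at most $Q^2\le\alpha_K$ ladder vertices. Call the first visit to $A^i_y$ *lucky* if it reveals an open arc to some $A^{i+1}_{y'}$ such that either

- $B^{i+1}_{y'}$ has already been visited, or
- $y'$ is on the line of some $z\ne y$ for which $B^i_z$ has already been visited.

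Define luck on side $B$ symmetrically. Each earlier vertex accounts for at most one such $y'$. A lucky visit therefore occurs with probability at most $\alpha_K^2\theta_K=1/\alpha_K$. By Lemma 2, with probability at least $1-10^{-4}$ there is no lucky visit and the hubs are never linked. Assume this.

Suppose $A^{i+1}_{y'}$ and $B^{i+1}_{y'}$ are both visited, and are first entered from $A^i_y$ and $B^i_z$. If $y\ne z$, the later of the first visits to these two predecessors was lucky. So $y=z$. Also, $A^i_y$ was first visited before $B^{i+1}_{y'}$, as otherwise that visit was lucky. The same holds with the sides exchanged. Thus both predecessors were visited before either successor.

Tracing back from a matched pair of outputs gives $Q+1$ disjoint time intervals, one per layer, in each of which the agent moves from one ladder to the other. As the hubs are not linked, each such journey crosses an arc of length 1. The cost then exceeds $Q$, a contradiction. □

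### From matched pairs to travel cost

Let $\gamma=6/5$ and $h=\lceil\log_2m\rceil$. We construct gadgets $P_x$, for $x\le h$, that are easy if $\Phi$ is true and $\gamma^x$-hard otherwise. For $x\le0$, let $P_x$ be a single arc of length 1.

We use two standard set systems. One consists of graphs of low-degree polynomials, which have small intersections (Nisan and Wigderson 1994). The other consists of complementary halves of a universe, as in reductions to set cover (Lund and Yannakakis 1994).

Since $|Y_{k+1}|=q_k^4$, we can identify $Y_{k+1}$ with the polynomials of degree at most 3 over $\mathbb F_{q_k}$. The graph of such a polynomial is a subset of $Y_k$, and two distinct graphs share at most 3 points. Let $U$ be a vector space over $\mathbb F_2$ of size $2|Y_0|$. Assign distinct nonzero linear functionals $\ell_y$ on $U$ to the elements $y\in Y_0$.

**Definition 5** *For $0\le x<h$, the gadget $P_{x+1}$ has the following parts.*

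**(1:) Trunk.** *A 170-bundle of $P_x$ leads from the entry to a vertex $o$.*

**(2:) Matcher.** *A copy of the matcher at scale $2^{-10}$ has entry $o$ and outputs $A_y,B_y$, for $y\in Y_K$.*

**(3:) Stages $k=K-1,\dots,0$.** *Add vertices $A_y,B_y$ for $y\in Y_k$. For each $f\in Y_{k+1}$, a $17(k+10)$-bundle of $P_{x-2^k}$, at scale $2^{-k-10}$, leads from $A_f$ to a new* fan *vertex $A'_f$. For each $y$ on the graph of $f$, an arc of length 0, open with probability $\theta_k$, leads from $A'_f$ to $A_y$. Side $B$ is built in the same way.*

**(4:) Cover.** *For each $y\in Y_0$, 170-bundles of $P_x$ lead from $A_y$ and $B_y$ to new* set *vertices $A^*_y$ and $B^*_y$, respectively. Each element of $U$ is a vertex. Arcs of length 0 lead from $A^*_y$ to the elements with $\ell_y=0$, and from $B^*_y$ to those with $\ell_y=1$. Each element has an arc of length 0 to the exit, open with probability $1/(16|U|)$.*

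*The vertex $o$, all vertices $A_y,B_y$, and all fan, set and element vertices named above have return arcs to the entry. Finally, all lengths are divided by 50.*

**Example 1** *Count only the bundles of parts 1 and 4. With a matched pair in $Y_0$, the agent passes three bundles and sees all of $U$. Without one, it passes two bundles to see half of $U$, three to see three quarters, or at least four to see more. The price of seeing elements thus rises by a factor of $4/3$.*

**Lemma 4** *If $\Phi$ is true, every $P_x$ is easy.*

**Proof:** This is clear for $x\le0$. Assume it up to $x$, and consider $P_{x+1}$ before division by 50.

Pass the trunk, and obtain a match in $Y_K$ by Lemma 3. Given a match $f\in Y_{k+1}$, pass the bundles to $A'_f$ and $B'_f$. Except with probability at most $e^{-\alpha_k^2}$, they have open arcs to a common point of $Y_k$, which becomes the next match. From the match in $Y_0$, pass the bundles to both set vertices. Visit all of $U$, and take an open arc to the exit. On any failure, go back to the entry by a return arc.

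By Lemma 1(a), the expected cost is at most
$$3+2^{-10}+2\sum_{k\ge0}2^{-k-10}<3.01 .$$
The probability of failing before $U$ is visited is at most
$$3e^{-10}+0.001+\sum_{k\ge0}\left(2e^{-k-10}+e^{-\alpha_k^2}\right)<0.005 .$$
The gadget is therefore passed with probability at least $0.995(1-e^{-1/16})>0.0602$. Since $0.0602=3.01/50>1/17$, it is easy after the division. □

**Lemma 5** *If $\Phi$ is false, every $P_x$ is $\gamma^x$-hard.*

**Proof:** This is clear for $x\le0$. Assume it up to $x$, and fix a strategy for $P_{x+1}$, again before division by 50.

Consider the copies of gadgets that make up the bundles in Definition 5. Give a copy of $P_j$ at scale $\varepsilon$ the *price* $\varepsilon\gamma^j$. Let $Z$ be the total price of the copies passed, plus the cost actually paid in the matcher of part 2. By Lemma 1(b), the expected cost is at least $E[Z]$. Put $z=E[Z]/\gamma^x$. We split the runs that reach the exit into three cases.

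**(1:) $Z>2000\gamma^x$.** By Markov's inequality, this has probability at most $z/2000$.

**(2:) $Z\le2000\gamma^x$, and some $y\in Y_0$ is matched.** The trunk must be passed, which has probability at most $z$. Condition on the history up to that moment. No random arc of parts 2–4 has yet been observed.

In this case the cost in the matcher, measured at scale 1, is at most $2^{21}\gamma^x\le\Gamma$. The moves in the matcher form a strategy for the matcher alone. Indeed, its outputs are first reached from within it, and any outside journey between $o$ and visited outputs can be replaced by its own return arcs. By Lemma 3, a match in $Y_K$ within this cost has conditional probability at most $10^{-4}$.

Each fan vertex is first reached by passing a copy in its bundle. The number of fan vertices visited in stage $k$ is therefore at most
$$\frac{2000\gamma^x}{2^{-k-10}\,\gamma^{x-2^k}}\le2^{21+k+2^k}\le\alpha_k. \qquad (1)$$
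Call the first visit to a fan vertex with polynomial $f$ *lucky* if it reveals an open arc to a point on the graph of some $g\ne f$ whose fan vertex on the other side was already visited. For each of the first $\alpha_k$ fan vertices visited in stage $k$, there are at most $3\alpha_k$ such points. One of these visits is lucky with probability at most $3\alpha_k^2\theta_k=3/\alpha_k$.

Suppose $y\in Y_k$ is matched, with $A_y$ first entered from $A'_f$ and $B_y$ from $B'_g$. If $f=g$, then $f$ is matched in $Y_{k+1}$. Otherwise, the later of the first visits to the two fan vertices was lucky. A match in $Y_0$ thus requires a match in $Y_K$ or a lucky visit. Case 2 has probability at most
$$z\Big(10^{-4}+\sum_{k\ge0}3/\alpha_k\Big)\le z/2000 .$$

**(3:) No $y\in Y_0$ is matched.** Let $X$ count the distinct elements of $U$ visited while there is no such match. One set vertex gives access to half of $U$. Two with different indices give access to three quarters, since distinct nonzero functionals over $\mathbb F_2$ are linearly independent. So $j\ge1$ set vertices without a match give access to at most $(1+j)|U|/4$ elements.

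Passing the trunk and reaching these $j$ vertices contributes at least $(1+j)\gamma^x$ to $Z$. Hence $X\le|U|Z/(4\gamma^x)$. Each newly visited element has an open exit arc with probability $1/(16|U|)$, independently of the past. Case 3 has probability at most $E[X]/(16|U|)\le z/64$.

Altogether, the exit is reached with probability at most
$$z\left(\frac1{2000}+\frac1{2000}+\frac1{64}\right)\le\frac z{60}.$$
The gadget is thus $60\gamma^x$-hard before division by 50, and $\gamma^{x+1}$-hard after it. □

**Lemma 6** *$P_h$ can be constructed in time polynomial in $m$.*

**Proof:** Let $S_x$ be the number of arcs of $P_x$. All the bundles of $P_1$ consist of single arcs, so $S_1=m^{O(1)}$.

Put $C=2^{713}$. Parts 1 and 4 contain at most $C$ copies of $P_x$. Stage $k$ contains $34(k+10)q_k^4\le C^{2^k}$ copies of $P_{x-2^k}$. Copies that are single arcs are already counted in $S_1$, so
$$S_{x+1}\le S_1+CS_x+\sum_{k:\,2^k<x}C^{2^k}S_{x-2^k}. \qquad (2)$$
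We claim that $S_x\le S_1(3C)^x$ for $x\ge0$. By induction, the right side of (2) is at most
$$S_1(3C)^x\Big(1+C+\sum_{k\ge0}3^{-2^k}\Big)\le S_1(3C)^{x+1}.$$
As $h=\lceil\log_2m\rceil$, we get $S_h=m^{O(1)}$. The prime and the fields have polynomial size and can be found by exhaustive search. All lengths are rationals in $[0,1]$ of polynomial bit length. □

## From Networks to Undirected Graphs

We now simulate an arc by a passage that is easy to find from one end and expensive to find from the other. Fried et al. (2013) also use rarely traversable edges to restrict movement, and Hunter and Pippenger (2010) study a related gap between one-sided and two-sided search.

Fix the number of agents $n\le2^m$. Take a $17(h+m)$-bundle of $P_h$, with entry $s$, exit $t$, and $\nu$ arcs. Set
$$\Lambda=\lfloor\gamma^h/4\rfloor,\qquad J=n+(\nu+1)^2 .$$
For large $m$ we have $\Lambda\ge m^{1/4}$. Let $\xi$ be the largest power of two not exceeding $1/(4\Lambda J)$, and let $\kappa=\lceil\log_2(n\nu\Lambda)\rceil/\xi$.

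**Definition 6** *The CTP instance $G$ replaces each arc $e=(u,v)$ of this bundle by new vertices $z_e,c_{e,1},\dots,c_{e,\kappa}$ and the following edges:*

- *$\{u,z_e\}$, with the length of $e$ as its weight, traversable with the probability that $e$ is open;*
- lock *edges $\{z_e,c_{e,i}\}$ of weight 0, each traversable with probability $\xi$;*
- *sure edges $\{c_{e,i},v\}$ of weight $1/J$.*

*In addition, $G$ has a sure edge $\{s,t\}$ of weight $\Lambda$.*

The instance has at most $nm^c$ vertices, for an absolute constant $c$. Every edge is traversable with a probability that is a power of 1/2.

**Lemma 7** *If $\Phi$ is true, CTP-REP($n$) on $G$ has a policy of expected cost at most 8. If $\Phi$ is false, every single-agent policy on $G$ pays at least $\Lambda$ with probability at least $1/2$.*

**Proof:** Let $\Phi$ be true. By Lemmas 4 and 1(a), the bundle has a strategy of expected cost at most 1 that fails with probability at most $e^{-h-m}\le1/(n\Lambda)$. Between successive first crossings of arcs, and after the last one, we may route it along a cheapest simple path of used arcs. This preserves its observations, does not increase its cost, and leaves at most $J$ moves.

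The first agent follows this strategy in $G$. On reaching $z_e$ it sees all the lock edges of $e$, and takes a traversable one. It uses the same edge for later crossings of $e$. The extra cost is $1/J$ per move, and at most 1 overall. The probability that some arc has no traversable lock edge is at most $\nu e^{-\xi\kappa}\le1/(n\Lambda)$.

If the agent meets such an arc, or the strategy fails, it retraces its steps and all agents take $\{s,t\}$. Otherwise, it reaches $t$ from an element vertex whose return arc to $s$ it has used. The other agents follow those two arcs at cost $2/J$ each. The expected total is at most
$$2(1+1)+\frac{2n}{J}+n\Lambda\cdot\frac{2}{n\Lambda}\le8 .$$

Now let $\Phi$ be false, and stop a policy just before its cost would reach $\Lambda$. It cannot use $\{s,t\}$. A *guess* is a first visit to some $c_{e,i}$ before $z_e$ has been visited. It *succeeds* if the lock edge there is traversable. Each guess costs $1/J$ and succeeds with probability $\xi$, independently of the past. So some guess succeeds with probability at most $\Lambda J\xi\le1/4$.

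Until a guess succeeds, each $z_e$ is first reached from the tail of $e$. Map $z_e$ and all $c_{e,i}$ to the head of $e$. The run up to the first successful guess then becomes a network strategy of cost at most $\Lambda$, which samples the lock edges itself. The bundle is $\gamma^h$-hard by Lemmas 5 and 1(b). This strategy therefore reaches $t$ with probability at most $\Lambda/\gamma^h\le1/4$. Adding the two probabilities proves the claim. □

### Single-Agent CTP

**Proof of Theorem 1:** Construct $G$ with $n=1$. Let $W$ be an integer chosen below, and form a unit-weight graph $G'$ as follows.

Replace every vertex by a sure path with one vertex for each incident edge. Replace an edge of weight $w$, traversable with probability $2^{-j}$, by a path of $j$ fair edges followed by $\lceil Ww\rceil+1$ sure edges. A similar use of fair edges appears in Fried et al. (2013). The fair edges are placed at the end $u$ of $\{u,z_e\}$, and at the end $z_e$ of a lock edge. Choose the source and target on the paths replacing $s$ and $t$. The maximum degree is 3.

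A policy for $G'$ yields one for $G$ with at most $1/W$ times the cost in every run. The simulating agent stands at the vertex whose replacement path was last touched. It knows the status of the incident edges, and samples their fair edges from the corresponding conditional distributions. It moves only when the whole path replacing an edge has been crossed. Thus, if $\Phi$ is false, every policy for $G'$ pays at least $W\Lambda$ with probability at least 1/2.

If $\Phi$ is true, follow the policy of Lemma 7, which makes at most $7J$ moves. At each vertex, make the observations it needs by walking along the replacement path and the adjoining fair edges. The additional steps for inspection, fair edges, replacement paths and rounding are bounded in total by a polynomial in $m$ that does not depend on $W$. Choose $W$ to be this bound. The expected cost is then at most $9W$.

The graph $G'$ has $N=m^{O(1)}$ vertices. Choose $\delta$ so that $N^\delta\le\Lambda/40$. Then $\mathrm{OPT}\le9W$ if $\Phi$ is true, and $\mathrm{OPT}\ge W\Lambda/2>N^\delta\cdot9W$ otherwise. This proves the first claim.

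For the second claim, simulate the planner on sampled blockages for $W\Lambda-1$ moves. If $\Phi$ is true, Markov's inequality shows that it reaches the target with probability more than 3/4. If $\Phi$ is false, it does so with probability at most 1/2. Repeating the simulation decides $\Phi$ in BPP. □

### Repeated-Task CTP

**Proof of Theorem 2:** Let $N=\lceil m^{(c+1)/(1-a)}\rceil$ and $n=\lceil N^a\rceil$. For large $m$ we have $n\le2^m$ and $nm^c\le N$. Construct $G$, and pad it to $N$ vertices with sure pendant edges at $s$.

If $\Phi$ is true, the optimal cost is at most 8. If $\Phi$ is false, the first agent acts alone until it arrives, and so has expected cost at least $\Lambda/2$. The gap is at least $m^{1/4}/16$, while $N/n\le2m^{c+1}$. A sufficiently small $\delta$, independent of $a$, gives the claim. □

### Interleaved-Action CTP

**Proof of Theorem 3:** Construct $G$ with $n=2$ from a false formula, so that $\mathrm{OPT}\ge\Lambda/2$.

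Two interleaved agents do not need the bridge. In a matcher, one climbs each ladder, and they choose each next point from their shared observations. Each pays at most $3/D\le1$, and both end at $o$. They obtain a match with probability at least 0.999. Outside matchers they move together. An arc used by one is available to both, since in $G$ they share the knowledge of its lock edge.

The proof of Lemma 4 now applies to the cost of each agent. Hence they can pass the top bundle at expected total cost at most 2, failing with probability at most $1/(2\Lambda)$. Rerouting as in Lemma 7 leaves at most $2J$ moves in total. The same simulation in $G$ has expected cost at most $2(2+2)+2=10$. As $N=m^{O(1)}$ and $\Lambda\ge m^{1/4}$, the claim follows for small enough $\delta$. □

## Discussion

Inequalities (1) and (2) explain why the recursion stays polynomial. The matcher needs polynomially many outputs to resist an agent with a polynomial budget. Attaching a full copy of $P_x$ to each output would multiply the size by a polynomial at every level. Instead, the stages reduce the number of indices to a constant, somewhat like alphabet reduction for probabilistically checkable proofs (Arora and Safra 1998).

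Wide stages use gadgets from far down the recursion. Going down $j$ levels lets the agent afford only $\gamma^j$ times as many attempts, but reduces the size bound by $(3C)^j$. This saving pays for enough additional indices to make those attempts unlikely to succeed.

The exponent $\delta$ is very small, and we have not optimized it. The construction is not planar, and it gives no lower bound for the approximation of CTP-MULTI($n$) with $n\ge2$. Its interleaving advantage also leaves untouched the conjecture of Bnaya et al. (2011), which concerns disjoint-path graphs.

## Conclusions

Unless PSPACE = BPP, the best ratio achievable by an efficient planner for CTP with independent blockages is $N^{\Theta(1)}$. Repeated-task CTP remains hard within a polynomial factor for $n=\lceil N^a\rceil$ and every rational $0\le a<1$, whereas ratio 3 is easy once $n\ge N$. Finding the best exponent is open. So is the question of whether planar graphs, which are closer to road maps, admit subpolynomial ratios.
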